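\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\tr}{\mathrm{tr}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\TPCP}{\mathrm{TPCP}}
\newcommand*{\MD}{D_{\mathbb{M}}}
\newcommand*{\ci}{\mathrm{i}}
\newcommand*{\di}{\mathrm{d}}
\newcommand*{\ee}{\mathrm{e}}
\newcommand*{\Ham}{\mathsf{H}}
\newcommand*{\ham}{\mathsf{h}}
\newcommand*{\dg}{\mathfrak{d}}
\newcommand*{\ket}[1]{|#1\rangle}
\newcommand*{\bra}[1]{\langle #1|}
\newcommand*{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand*{\norm}[1]{\left\lVert#1\right\rVert}

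\begin{document}

\title{Local universal recovery maps at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a subsystem is erased, the loss of relative entropy between a state $\rho$ and a reference state $\sigma$ controls how well $\rho$ can be restored by a channel that depends only on $\sigma$. We show that this channel can be taken \emph{local} if $\sigma$ is a Gibbs state of a finite spin system with bounded interactions of bounded degree, at any positive temperature. Our channel is explicit, acts on a shell around the erased region, and depends only on the interactions within the region and the shell. For \emph{every} $\rho$ it satisfies the recoverability inequality with the optimal coefficient, up to an additive error that decays exponentially with the width of the shell. The prefactor of the error is exponential in the size of the boundary of the region and does not otherwise depend on any volume or dimension. Up to the same error, the loss bounds the conditional mutual information of $\rho$ across the shell. The known local Markov property of Gibbs states is the case $\rho=\sigma$.
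\end{abstract}

\section{Introduction}

All Hilbert spaces in this paper are finite-dimensional, logarithms are natural, and tensor factors of the identity are suppressed. We write $\TPCP(A,B)$ for the set of channels from $A$ to $B$, $D(\rho\|\sigma):=\tr\,\rho(\log\rho-\log\sigma)$ for the relative entropy, and $F(\rho,\omega):=\norm{\sqrt\rho\sqrt\omega}_1$ for the fidelity. Conditional entropy and conditional mutual information are denoted by $H(C|B)$ and $I(C:A|B)=H(C|B)-H(C|AB)$. The measured relative entropy $\MD$ is the largest classical relative entropy obtainable by measuring both arguments. It satisfies $\MD\geq-2\log F$ and~\cite{BFT17}
\begin{align}\label{eq_var}
\MD(\rho\|\omega)=\sup_{X>0}\ \bigl\{\tr\,\rho\log X-\log\tr\,\omega X\bigr\}\ .
\end{align}

Let $\sigma>0$ be an operator and $\rho$ a state on $C\otimes B$. Erasing $C$ lowers their relative entropy by
\begin{align}\label{eq_loss}
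\Delta_C(\rho):=D(\rho\|\sigma)-D(\rho_B\|\sigma_B)=\tr\,\rho(\log\sigma_B-\log\sigma)-H(C|B)_\rho\ .
\end{align}
Junge, Renner, Sutter, Wilde and Winter~\cite{JRSWW18}, building on~\cite{Pet86,FR15,Wil15}, found a \emph{universal} recovery map
\begin{align}\label{eq_JRSWW}
\cR_\sigma(X)=\int_\R\di t\,\beta_0(t)\,\sigma^{\frac{1+\ci t}{2}}\sigma_B^{-\frac{1+\ci t}{2}}X\,\sigma_B^{-\frac{1-\ci t}{2}}\sigma^{\frac{1-\ci t}{2}}\ ,\qquad\beta_0(t):=\frac{\pi}{2(\cosh\pi t+1)}\ ,
\end{align}
which obeys $\Delta_C(\rho)\geq-2\log F(\rho,\cR_\sigma(\rho_B))$ for all $\rho$. Sutter, Berta and Tomamichel~\cite{SBT17} replaced the right-hand side by $\MD(\rho\|\cR_\sigma(\rho_B))$.

In many-body physics $\sigma=\ee^{-\beta\Ham}$ for a local Hamiltonian $\Ham$, and $\Delta_C(\rho)/\beta$ is the excess free energy of $C$ conditioned on the rest of the system. It can be small even if $\rho$ is far from equilibrium elsewhere. Suppose that $B=SO$ consists of a shell $S$ around $C$ and an outside $O$. For classical spins, \eqref{eq_JRSWW} is the heat-bath update $\cR$ that resamples $C$ given $S$, and for any splitting $O=O_1O_2$ the chain rule gives
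\begin{align}\label{eq_classical}
\Delta_C(\rho)=I(C:O_2|SO_1)_\rho+D\bigl(\rho_{CSO_1}\big\|\cR(\rho_{SO_1})\bigr)\ .
\end{align}
Classical recovery is thus both universal and local. For quantum spins, \eqref{eq_JRSWW} involves the marginal $\sigma_B$ and acts on the entire remaining system. Its locality has been established for spin chains~\cite{Kim26} and under additional analytic hypotheses~\cite{HIY26}, in both cases for the unrotated Petz map. To our knowledge neither~\eqref{eq_JRSWW} nor the operator $\log\sigma_B-\log\sigma$ is known to be quasi-local for general interactions at low temperature.

\paragraph{Result.} For bounded interactions of bounded degree and any $\beta>0$, we construct a channel $\cR\in\TPCP(S,CS)$ from the interactions within $CS$ alone such that, for all $\rho$,
\begin{align}\label{eq_intro}
\Delta_C(\rho)+\eps\ \geq\ I(C:O_2|SO_1)_\rho+\MD\bigl(\rho_{CSO_1}\big\|\cR(\rho_{SO_1})\bigr)\ ,\qquad\eps=K\,\ee^{g/\dg-cr}\ .
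\end{align}
Here $r\geq2$ is the width of the shell, $g$ is the number of interactions that cross the boundary of $C$, $\dg$ is the degree, and $K,c>0$ depend only on $\beta\dg$. For trivial $O_2$ this is a local version of the theorems of~\cite{JRSWW18,SBT17}. For trivial $O_1$ it says that every state of small loss is an approximate Markov chain across the shell. Theorem~\ref{thm_main} gives the precise statement. Theorem~\ref{thm_channel} treats other channels acting on $C$, in terms of the fidelity and with a prefactor that depends on the Kraus rank.

We do not show that $\log\sigma_B-\log\sigma$ is quasi-local in norm. Instead we construct a local operator that lies below it, up to $\eps$, and is still large enough to support a recoverability inequality.

\paragraph{History of the problem.} Earlier work has mostly concerned the single state $\rho\propto\sigma$, for which $\Delta_C=0$. Gibbs states of commuting Hamiltonians are exact Markov chains~\cite{BP12}. Approximate versions were obtained in one dimension~\cite{KB19} and for two small regions in any dimension~\cite{Kuw24}. Chen and Rouz\'e~\cite{CR25} gave an explicit local recovery map for the Gibbs state at every temperature, with a prefactor exponential in the volume of $C$. Bergamaschi, Chen and Vazirani~\cite{BCV25} extended their approach to states that are nearly stationary under a detailed-balanced Lindbladian, a dynamical hypothesis different from ours. Yang~\cite{Yang26} proved $I(C:O|S)\leq K\ee^{K'g-cr}$ for the Gibbs state, without constructing a recovery map.

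Setting $\rho\propto\sigma$ in~\eqref{eq_intro} gives a bound of Yang's form, and we do not improve its dependence on $g$. What is new is that the inequality holds for all states, with coefficient one and a single explicit local channel. From~\cite{Yang26} we take the idea of comparing $\Ham$ with the Hamiltonian cut along the boundary of $C$, and of measuring locality by an integral over modular time. Step~2 below follows the interpolation argument of~\cite{JRSWW18,SBT17}, in the scalar form that also appears in~\cite{Yang26b}.

\section{Main results}

Consider finitely many sites and a Hamiltonian $\Ham=\sum_j\ham_j$ with $\norm{\ham_j}\leq1$. Assume that the support of each term meets the supports of at most $\dg$ terms, itself included. Partition the sites into $C$, $S$, $O$ and put $B:=SO$. Let $g$ be the number of terms whose support meets both $C$ and $B$. A \emph{chain} is a sequence of terms in which consecutive supports intersect. The shell $S$ has \emph{width at least $r$} if every chain whose first term meets $C$ and whose last term meets $O$ has at least $r$ members.

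\begin{theorem}\label{thm_main}
Let $\beta>0$ and $\sigma=\ee^{-\beta\Ham}$, let $S$ have width at least $r\geq2$, and put
\begin{align}\label{eq_eps}
\xi:=2+4\beta\dg\ ,\qquad\eps:=25\,\xi^3\exp\Bigl(\frac g\dg-\frac r{2\xi^2}\Bigr)\ .
\end{align}
There is a channel $\cR\in\TPCP(S,CS)$, determined by $\beta$, $\dg$, $r$ and the terms supported in $CS$, such that for every state $\rho$ on $CSO$ and every splitting $O=O_1O_2$
\begin{align}\label{eq_main}
\Delta_C(\rho)+\eps\ \geq\ I(C:O_2|SO_1)_\rho+\MD\bigl(\rho_{CSO_1}\big\|\cR(\rho_{SO_1})\bigr)\ .
\end{align}
\end{theorem}

We now define the channel. Its ingredients are an operator $\sigma_*>0$ on $CS$, a faithful state $\gamma=\sum_c\gamma_c\proj c$ on $C$, and a number $\delta\in(0,1)$. For Theorem~\ref{thm_main} we take
\begin{align}\label{eq_choice}
\sigma_*=\ee^{-\beta\Ham_{CS}}\ ,\qquad\gamma=\ee^{-\beta\Ham_C}/\tr\,\ee^{-\beta\Ham_C}\ ,\qquad\delta=\ee^{-r/(2\xi)}\ ,
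\end{align}
where $\Ham_X$ is the sum of the terms supported in $X$. Let $\bar C$ be a copy of $C$, let $\ket\Omega:=\sum_c\sqrt{\gamma_c}\,\ket c_C\ket c_{\bar C}$, and let $\iota:S\to C\bar CS$ be the isometry $\ket v\mapsto\ket\Omega\ket v$. Put
\begin{align}\label{eq_defs}
P:=\iota\iota^\dagger\ ,\qquad T:=P+\delta(\id-P)\ ,\qquad\Sigma_*:=\sigma_*\otimes\gamma_{\bar C}^{-1}\ ,\qquad\tau_*:=T\,\Sigma_*T\ .
\end{align}
Since $\Omega$ has full Schmidt rank, $Z\mapsto Z\iota$ is a linear bijection from operators on $CS$ to maps $S\to C\bar CS$. We can therefore define entire functions $Z$ and $Y$, with values in the operators on $CS$, by
\begin{align}\label{eq_Z}
Z(z)\,\iota:=\Sigma_*^z\,T\,\tau_*^{-z}\,\iota\ ,\qquad Y(z):=Z(z)-z\,\delta^2Z'(1)\ .
\end{align}
With $n_0:=(1+\delta^2\norm{Z'(1)})^2$, the channel is
\begin{align}\label{eq_R}
\cR(X):=\frac1{n_0}\int_\R\di t\,\beta_0(t)\,Y\bigl(\tfrac{1+\ci t}2\bigr)(\gamma\otimes X)\,Y\bigl(\tfrac{1+\ci t}2\bigr)^\dagger+\gamma\otimes Q^{\frac12}XQ^{\frac12}\ .
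\end{align}
Here $Q$ is the operator on $S$ that makes $\cR$ trace preserving. We show in Step~2 that $Q\geq0$. If one sets $\delta=0$ and takes powers on supports, then~\eqref{eq_R} becomes the map~\eqref{eq_JRSWW} for $\sigma_*$.

Theorem~\ref{thm_main} follows from a statement that involves no geometry.

\begin{theorem}\label{thm_abstract}
Let $\sigma>0$ act on $CSO$ and $\sigma_*>0$ on $CS$, and suppose that $W:=\log\sigma-\log\sigma_*$ acts trivially on $C$. With the supremum taken over unitaries $U$ on $C$, put
\begin{align}\label{eq_L}
\eta(s):=\sup_U\norm{\sigma^{\ci s}U\sigma^{-\ci s}-\sigma_*^{\ci s}U\sigma_*^{-\ci s}}\ ,\qquad L:=\int_\R\di s\,\frac{\eta(s)}{\sinh^2\pi s}\ .
\end{align}
Let $\sigma_0=\gamma\otimes\nu$, where $\gamma$ is a faithful state on $C$ and $\nu>0$ acts on $S$. Let $a\in(0,\frac12]$, $M\geq1$ and $J\geq0$ satisfy
\begin{align}\label{eq_M}
\norm{\sigma_*^a\sigma_0^{-a}}\leq M\ ,\qquad\norm{\sigma_0^a\sigma_*^{-a}}\leq M\ ,\qquad\norm{\log\sigma_*-\log\sigma_0}\leq J\ .
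\end{align}
For $\delta\in(0,1)$ let $\cR$ be given by~\eqref{eq_R}, and define the Hermitian operator
\begin{align}\label{eq_Theta}
\Theta:=(1-\delta^2)\bigl(\iota^\dagger(\log\tau_*)\iota-\log\sigma_*\bigr)-\delta^2\log\gamma+18\,a^{-3}M^2\delta^a
\end{align}
on $CS$. Then $\cR$ is a channel, and the following hold.
\begin{enumerate}
\item[(i)] For every system $A$ and every state $\rho$ on $CSA$,
\begin{align}\label{eq_i}
\MD\bigl(\rho\big\|\cR(\rho_{SA})\bigr)\leq\tr\,\rho\,\Theta-H(C|SA)_\rho\ .
\end{align}
\item[(ii)] With $\eps_0:=18\,a^{-3}M^2\delta^a+\pi L/\delta+2\delta^2J$,
\begin{align}\label{eq_ii}
\Theta\leq\log\sigma_{SO}-\log\sigma+\eps_0\ .
\end{align}
\end{enumerate}
In particular, \eqref{eq_main} holds with $\eps_0$ in place of $\eps$.
\end{theorem}

For the last assertion, apply~(i) with $A=O_1$. Then~(ii) and~\eqref{eq_loss} give $\tr\,\rho\,\Theta\leq\Delta_C(\rho)+H(C|SO)_\rho+\eps_0$, and $H(C|SO_1)_\rho-H(C|SO)_\rho=I(C:O_2|SO_1)_\rho$.

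\begin{remark}[Properties]
The channel of Theorem~\ref{thm_main} has the following features.
\begin{enumerate}
\item \textbf{Universality.} It depends neither on $\rho$ nor on the terms that meet $O$. One channel therefore serves all system sizes and boundary conditions.
\item \textbf{Stabilization.} Sites without interactions are allowed, so $O$ may contain any reference system.
\item \textbf{Reconstruction of $\sigma$.} The Gibbs state is restored up to measured relative entropy $\eps$. We do not claim that it is restored exactly.
\item \textbf{Optimal coefficients.} By~\eqref{eq_classical}, the coefficient of $\Delta_C$ in~\eqref{eq_main} cannot be lowered, whichever of the two terms on the right is kept.
\end{enumerate}
\end{remark}

\begin{remark}\label{rmk_example}
The error in Theorem~\ref{thm_abstract} cannot be replaced by a polynomial in $J$ and $\log M$ times a positive power of $L$. Appendix~\ref{app_example} gives an example. It does not decide whether the factor $\ee^{g/\dg}$ is needed in Theorem~\ref{thm_main}.
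\end{remark}

\section{Proof of Theorems~\ref{thm_main} and~\ref{thm_abstract}}

Steps~1--3 prove Theorem~\ref{thm_abstract}, and Step~4 deduces Theorem~\ref{thm_main}. The functions $Z$, $\Gamma$, $G$, $E$ and $\varphi$ that occur below are finite sums of terms $\ee^{\lambda z}X$ with real $\lambda$. They are therefore bounded on vertical strips, which justifies the contour shifts.

\subsection*{Step 1: The function $Y$ is almost contractive on the imaginary axis}

The bijection used in~\eqref{eq_Z} has an inverse whose norm grows with the dimension of $C$. A bound on $Z(z)\iota$ thus does not give a useful bound on $Z(z)$. We obtain one from a difference equation. Define
\begin{align}
\Gamma(z):=\Sigma_*^zT\tau_*^{-z}\ ,\qquad G(z):=\sigma_*^z\bigl(\gamma^{-z}\otimes\iota^\dagger\tau_*^{-z}\iota\bigr)\ ,\qquad E(z):=\delta^2Z(z+1)\ .
\end{align}

\begin{lemma}\label{lem_diff}
We have $Z(0)=Z(1)=\id$ and
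\begin{align}\label{eq_diff}
Z(z)-\delta^2Z(z+1)=(1-\delta^2)\,G(z)\ .
\end{align}
For real $t$, the operator $\Gamma(\frac12+\ci t)$ is unitary, $\norm{G(\ci t)}\leq1$, and $\norm{G(a+\ci t)}\leq M^2$.
\end{lemma}

\begin{proof}
From $\tau_*^{-1}=T^{-1}\Sigma_*^{-1}T^{-1}$ we get
\begin{align}\label{eq_shift}
\Gamma(z+1)=\Sigma_*^z\,T^{-1}\tau_*^{-z}\ .
\end{align}
Since $T\iota=\iota$, it follows that $Z(0)=Z(1)=\id$. Moreover $T-\delta^2T^{-1}=(1-\delta^2)P$, so
\begin{align}
\bigl(\Gamma(z)-\delta^2\Gamma(z+1)\bigr)\iota=(1-\delta^2)\,\Sigma_*^z\,\iota\,(\iota^\dagger\tau_*^{-z}\iota)\ .
\end{align}
The identity $\gamma_{\bar C}^{-z}\ket\Omega=\gamma_C^{-z}\ket\Omega$ shows that the right-hand side is $(1-\delta^2)G(z)\iota$. This proves~\eqref{eq_diff}.

The bound on $G(\ci t)$ is immediate. The operator $\Sigma_*^{1/2}T\tau_*^{-1/2}$ is the unitary in the polar decomposition of $\Sigma_*^{1/2}T$, so $\Gamma(\frac12+\ci t)$ is unitary. As $\norm{\Gamma(\ci t)}\leq1$, the three-line theorem gives $\norm{\Gamma(z)}\leq1$ for $0\leq\mathrm{Re}\,z\leq\frac12$. Next, $\nu^z\iota^\dagger=\iota^\dagger(\sigma_0\otimes\gamma_{\bar C}^{-1})^z$ and $\iota^\dagger=\iota^\dagger T$ imply
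\begin{align}
\nu^z\,\iota^\dagger\tau_*^{-z}\iota=\iota^\dagger(\sigma_0\otimes\gamma_{\bar C}^{-1})^z\,T\tau_*^{-z}\iota=\iota^\dagger\,\sigma_0^z\sigma_*^{-z}\,\Gamma(z)\,\iota\ .
\end{align}
On the line $\mathrm{Re}\,z=a$ this has norm at most $M$. Since $G(z)=\sigma_*^z\sigma_0^{-z}\cdot\nu^z\iota^\dagger\tau_*^{-z}\iota$, the last bound follows.
\end{proof}

\begin{lemma}\label{lem_Y}
Let $b:=M^2\delta^a$. Then $\norm{E'(0)}\leq4b/a^2$, and for all real $t$
\begin{align}\label{eq_Ybound}
\norm{Y(\ci t)}\leq1+41\,b\,t^2/a^3\ .
\end{align}
\end{lemma}

\begin{proof}
Fix $w\neq0$ with $|\mathrm{Re}\,w|\leq a/2$. We integrate
\begin{align}
\frac{\delta^{2(z-w)}Z(z)}{\sin\pi z\,\sin\pi(z-w)}
\end{align}
around the strip $a\leq\mathrm{Re}\,z\leq a+1$. The poles are $z=1$ and $z=w+1$. Because $Z(1)=\id$, their residues add up to $(E(w)-\delta^{2-2w})/(\pi\sin\pi w)$. The denominator has period one, so~\eqref{eq_diff} combines the two boundary lines into one. Writing $z=a+\ci s$, we find
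\begin{align}\label{eq_MB}
E(w)=\delta^{2-2w}-\frac{1-\delta^2}2\int_\R\di s\ \delta^{2(z-w)}\bigl(\cot\pi(z-w)-\cot\pi z\bigr)\,G(z)\ .
\end{align}
For $x\in[a/2,3a/2]$ we have $\sin\pi x\geq a$, and hence for $y\neq0$
\begin{align}
|\cot\pi(x+\ci y)+\ci\,\mathrm{sgn}\,y|=\frac{\ee^{-\pi|y|}}{|\sin\pi(x+\ci y)|}\leq\frac{\ee^{-\pi|y|}}a\ .
\end{align}
The difference of cotangents in~\eqref{eq_MB} therefore has $L^1$ norm at most $2|\mathrm{Im}\,w|+4/(\pi a)$. Both powers of $\delta$ have modulus at most $\delta^a$. With Lemma~\ref{lem_diff} and $a\leq\frac12$ this gives
\begin{align}\label{eq_Ebound}
\norm{E(w)}\leq b\Bigl(|\mathrm{Im}\,w|+\frac3{2a}\Bigr)\qquad\textnormal{for}\quad|\mathrm{Re}\,w|\leq\frac a2\ .
\end{align}
In particular $\norm{E(w)}\leq2b/a$ on the disc $|w|\leq a/2$. By Cauchy's estimate the $n$-th Taylor coefficient of $E$ at $0$ has norm at most $(2b/a)(2/a)^n$. The case $n=1$ is the first assertion.

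For $|t|\leq a/4$, summing the Taylor series and using $E(0)=\delta^2$ gives
\begin{align}
\norm{E(\ci t)-\ci tE'(0)}\leq\delta^2+16\,b\,t^2/a^3\ .
\end{align}
For $|t|\geq a/4$, inequality~\eqref{eq_Ebound} gives
\begin{align}
\norm{E(\ci t)-\ci tE'(0)}\leq b\Bigl(|t|+\frac3{2a}+\frac{4|t|}{a^2}\Bigr)\leq41\,b\,t^2/a^3\ .
\end{align}
Finally, \eqref{eq_Z} and~\eqref{eq_diff} show that
\begin{align}\label{eq_Ysplit}
Y(z)=(1-\delta^2)G(z)+E(z)-zE'(0)\ ,
\end{align}
so~\eqref{eq_Ybound} follows from $\norm{G(\ci t)}\leq1$.
\end{proof}

\subsection*{Step 2: The recoverability inequality}

Let $\cR_0(X)$ denote the integral in~\eqref{eq_R}, without the factor $1/n_0$, and let $Y_t:=Y(\frac{1+\ci t}2)$. Since $\tr_{\bar C}\,\iota X\iota^\dagger=\gamma\otimes X$, we have
\begin{align}
\cR_0^\dagger(\id)=\int_\R\di t\,\beta_0(t)\,(Y_t\iota)^\dagger(Y_t\iota)\ .
\end{align}
By Lemma~\ref{lem_diff}, $\norm{Y_t\iota}\leq1+\frac12\sqrt{1+t^2}\,\norm{E'(0)}$. The density $\beta_0$ has second moment $\frac13$, so Minkowski's inequality gives $\|\cR_0^\dagger(\id)\|\leq(1+\norm{E'(0)})^2=n_0$. Thus $Q=\id-\cR_0^\dagger(\id)/n_0\geq0$. This shows that $\cR$ is a channel and that $n_0\cR-\cR_0$ is completely positive.

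We use Hirschman's inequality~\cite{Hir52}, \cite[Appendix~A]{JRSWW18}. Let $\psi$ be continuous and polynomially bounded on $0\leq\mathrm{Re}\,z\leq1$ and holomorphic in the interior. Then for $\theta\in(0,1)$
\begin{align}\label{eq_Hirschman}
\log|\psi(\theta)|\leq\int_\R\di t\,\Bigl(\frac{\sin\pi\theta}{2(\cosh\pi t-\cos\pi\theta)}\log|\psi(\ci t)|+\theta\beta_\theta(t)\log|\psi(1+\ci t)|\Bigr)\ ,
\end{align}
where $\beta_\theta(t):=\sin\pi\theta/(2\theta(\cosh\pi t+\cos\pi\theta))$ is a probability density.

Let $\rho$ be a faithful state and $X>0$ an operator on $CSA$, and consider
\begin{align}
f(z):=\tr\bigl(\rho^{1-z}X^z\,Y(z)\,(\gamma\otimes\rho_{SA})^z\bigr)\ .
\end{align}
We have $f(0)=1$. By~\eqref{eq_Ysplit},
\begin{align}
Y'(0)=(1-\delta^2)\bigl(\log\sigma_*-\log\gamma-\iota^\dagger(\log\tau_*)\iota\bigr)\ .
\end{align}
Comparing with~\eqref{eq_Theta}, we find
\begin{align}\label{eq_fprime}
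f'(0)=\tr\,\rho\log X+H(C|SA)_\rho-\tr\,\rho\,\Theta+18\,b/a^3\ ,
\end{align}
which is real. H\"older's inequality and Lemma~\ref{lem_Y} give
\begin{align}
\log|f(\tfrac{\ci t}2)|\leq\frac{41\,b\,t^2}{4a^3}\qquad\textnormal{and}\qquad|f(\tfrac{1+\ci t}2)|^2\leq\tr\,X\,Y_t(\gamma\otimes\rho_{SA})Y_t^\dagger\ .
\end{align}
Apply~\eqref{eq_Hirschman} to $\psi(z)=f(z/2)$. The first kernel is at most $\pi\theta/(4\sinh^2(\pi t/2))$, and $\int_\R\di s\,s^2/\sinh^2\pi s=1/(3\pi)$. Using the concavity of the logarithm for the second term, we obtain
\begin{align}
\frac2\theta\log|f(\tfrac\theta2)|\leq\frac{41\,b}{3a^3}+\log\int_\R\di t\,\beta_\theta(t)\,\tr\,X\,Y_t(\gamma\otimes\rho_{SA})Y_t^\dagger\ .
\end{align}
Let $\theta\searrow0$. Dominated convergence applies, because $Y_t$ grows at most linearly and $\beta_\theta$ decays exponentially, uniformly for $\theta\leq\frac12$. Hence
\begin{align}
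f'(0)\leq\frac{41\,b}{3a^3}+\log n_0+\log\tr\,X\,\cR(\rho_{SA})\ .
\end{align}
By Lemma~\ref{lem_Y}, $\log n_0\leq8b/a^2\leq4b/a^3$. Since $\frac{41}3+4<18$, equation~\eqref{eq_fprime} now yields
\begin{align}
\tr\,\rho\log X-\log\tr\,X\,\cR(\rho_{SA})\leq\tr\,\rho\,\Theta-H(C|SA)_\rho\ .
\end{align}
Both sides are continuous in $\rho$, so faithfulness can be dropped. Taking the supremum over $X$ and using~\eqref{eq_var} proves~(i).

\subsection*{Step 3: Comparison with the true marginal}

The next lemma is the reason for regularizing $P$ to the invertible operator $T$. We state it for general $T$, as it is used again in Section~\ref{sec_channels}.

\begin{lemma}\label{lem_local}
Let $\sigma$, $\sigma_*$, $W$ and $L$ be as in Theorem~\ref{thm_abstract}. Let $\bar C$ be any auxiliary system, let $\mu>0$ act on $\bar C$, and let $T>0$ act on $C\bar C$. Then $\tau:=T(\sigma\otimes\mu)T$ and $\tau_*:=T(\sigma_*\otimes\mu)T$ satisfy
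\begin{align}\label{eq_local}
\norm{\log\tau-\log\tau_*-W}\leq\pi\norm T\norm{T^{-1}}L\ .
\end{align}
\end{lemma}

\begin{proof}
Consider
\begin{align}
\varphi(z):=\tau_*^z\,T^{-1}\sigma_*^{-z}\sigma^z\,T\,\tau^{-z}\ .
\end{align}
As $W$ commutes with $T$, we have $\varphi'(0)=\log\tau_*+W-\log\tau$. The computation that led to~\eqref{eq_shift} gives $\varphi(z+1)=\tau_*^z\,T\sigma_*^{-z}\sigma^zT^{-1}\tau^{-z}$. With $w_s:=\sigma_*^{-\ci s}\sigma^{\ci s}$ it follows that
\begin{align}
\norm{\varphi(1+\ci s)-\varphi(\ci s)}=\norm{Tw_sT^{-1}-T^{-1}w_sT}\ .
\end{align}
Let $\bar w_s$ be the Haar average of $Uw_sU^\dagger$ over unitaries $U$ on $C$. It commutes with $T$, and $\norm{w_s-\bar w_s}\leq\sup_U\norm{[w_s,U]}=\eta(s)$. Therefore
\begin{align}\label{eq_jump}
\norm{\varphi(1+\ci s)-\varphi(\ci s)}\leq2\norm T\norm{T^{-1}}\eta(s)\ .
\end{align}
For $y\in(0,1)$, integrate $\pi^2\varphi(z)/\sin^2\pi(z-y)$ around the strip $0\leq\mathrm{Re}\,z\leq1$. The residue theorem gives
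\begin{align}
\varphi'(y)=\frac\pi2\int_\R\di s\,\frac{\varphi(1+\ci s)-\varphi(\ci s)}{\sin^2\pi(\ci s-y)}\ .
\end{align}
The denominator has modulus at least $\sinh^2\pi s$. Insert~\eqref{eq_jump} and let $y\searrow0$.
\end{proof}

Apply the lemma with $\mu=\gamma^{-1}$ and the operator $T$ of~\eqref{eq_defs}, for which $\norm T\norm{T^{-1}}\leq1/\delta$. Write $\Sigma:=\sigma\otimes\gamma_{\bar C}^{-1}$ and note that $\iota^\dagger\tau\iota=\iota^\dagger\Sigma\iota=\sigma_{SO}$. Operator concavity of the logarithm gives $\iota^\dagger(\log\tau)\iota\leq\log\sigma_{SO}$. Compressing~\eqref{eq_local} by $\iota$, we conclude that
\begin{align}\label{eq_first}
\iota^\dagger(\log\tau_*)\iota-\log\sigma_*\leq\log\sigma_{SO}-\log\sigma+\pi L/\delta\ .
\end{align}

It remains to bound $-\log\gamma$. Write $\log\sigma=\log\gamma+\log\nu+W+V$, where $\norm V\leq J$. Operator concavity also gives
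\begin{align}
\log\sigma_{SO}\geq\iota^\dagger(\log\Sigma)\iota=\log\nu+W+\iota^\dagger V\iota\ ,
\end{align}
and hence
\begin{align}\label{eq_second}
-\log\gamma\leq\log\sigma_{SO}-\log\sigma+2J\ .
\end{align}
Adding~\eqref{eq_first} and~\eqref{eq_second} with weights $1-\delta^2$ and $\delta^2$ proves~(ii). This completes the proof of Theorem~\ref{thm_abstract}.

\subsection*{Step 4: Spin systems}

Make the choices~\eqref{eq_choice}, and take $a=1/\xi$ and $\sigma_0=\ee^{-\beta(\Ham_C+\Ham_S)}$. Since $r\geq2$, no term meets both $C$ and $O$. Hence $W$ acts trivially on $C$, and $\Ham_{CS}-\Ham_C-\Ham_S$ is the sum of the $g$ boundary terms. The following estimates are proved in Appendix~\ref{app_lattice}.

\begin{lemma}\label{lem_lattice}
With these choices, \eqref{eq_M} holds for $M=\ee^{g/(2\dg)}$ and $J=\beta g$, and
\begin{align}\label{eq_Lbound}
L\leq4\,\xi^2\bigl(1+\tfrac g\dg\bigr)\,\ee^{-r/\xi}\ .
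\end{align}
\end{lemma}

Now use $\delta=\ee^{-r/(2\xi)}$, $\xi\geq2$, $2\beta\dg\leq\xi/2$ and $1+g/\dg\leq M^2$. The three terms of $\eps_0$ are then at most $18$, $2\pi$ and $\frac18$ times $\xi^3M^2\ee^{-r/(2\xi^2)}$, respectively. Thus $\eps_0\leq\eps$, which proves Theorem~\ref{thm_main}. \qed

\section{Local refinements of other entropy inequalities}

In this section we keep the assumptions of Theorem~\ref{thm_main}, and write $\hat\sigma:=\sigma/\tr\,\sigma$. Strong subadditivity bounds the conditional mutual information from below. Our first corollary bounds it from above by a free energy.

\begin{corollary}[Markov property out of equilibrium]\label{cor_markov}
Every state $\rho$ satisfies
\begin{align}
I(C:O|S)_\rho\leq\Delta_C(\rho)+\eps\leq D(\rho\|\hat\sigma)+\eps\ .
\end{align}
\end{corollary}

\begin{proof}
Take $O_1$ trivial in~\eqref{eq_main}, and use $\MD\geq0$ and $D(\rho_B\|\hat\sigma_B)\geq0$.
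\end{proof}

The operator $-\beta^{-1}\log\sigma_B$ is the effective Hamiltonian of $B$. Its difference from $\Ham$ turns out to be quasi-local on average, in every state of small loss.

\begin{corollary}[Effective Hamiltonian]\label{cor_eff}
The operator $\Theta$ on $CS$, which does not depend on the terms that meet $O$, satisfies
\begin{align}
\tr\,\rho\,\bigl|\log\sigma_B-\log\sigma-\Theta\bigr|\leq\Delta_C(\rho)+2\eps
\end{align}
for every state $\rho$. Moreover, $0\leq\tr\,\hat\sigma\,\Theta-H(C|B)_{\hat\sigma}\leq\eps$.
\end{corollary}

\begin{proof}
Let $X:=\log\sigma_B-\log\sigma-\Theta$. By~\eqref{eq_ii} we have $X\geq-\eps$, so $|X|\leq X+2\eps$. By~\eqref{eq_i} with $A=O$ we have $\tr\,\rho\,\Theta\geq H(C|B)_\rho$, so $\tr\,\rho X\leq\Delta_C(\rho)$ by~\eqref{eq_loss}. This proves the first claim. The second follows from the same two bounds and $\Delta_C(\hat\sigma)=0$.
\end{proof}

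\section{Local approximate sufficiency}\label{sec_channels}

Theorem~\ref{thm_main} turns an entropic condition on a family of states into a local correction procedure.

\begin{corollary}\label{cor_suff}
In the setting of Theorem~\ref{thm_main}, let $\mathrm Q$ be a family of states with $\Delta_C(\rho)\leq\lambda$ for all $\rho\in\mathrm Q$. Then the channel $\cR$, which acts only on $S$, satisfies
\begin{align}
F\bigl(\rho,\cR(\rho_B)\bigr)\geq\ee^{-(\lambda+\eps)/2}\qquad\textnormal{for all}\quad\rho\in\mathrm Q\ .
\end{align}
\end{corollary}

\begin{proof}
Take $O_2$ trivial in~\eqref{eq_main} and use $\MD\geq-2\log F$.
\end{proof}

If $\mathrm Q$ consists of the states of a code entangled with a reference, this bounds the worst-case entanglement fidelity of a local decoder for the erasure of $C$.

For noise other than erasure, Lemma~\ref{lem_local} gives the following. The decay length is now linear in $\xi$, but the prefactor involves the Kraus rank.

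\begin{theorem}\label{thm_channel}
In the setting of Theorem~\ref{thm_main}, let $\cN\in\TPCP(C,C')$ have $m$ Kraus operators. There is a channel $\cR_\cN\in\TPCP(C'S,CS)$, determined by $\cN$, $\beta$, $\dg$, $r$ and the terms supported in $CS$, such that for every state $\rho$ on $CSO$
\begin{align}
F\bigl(\rho,(\cR_\cN\circ\cN)(\rho)\bigr)\geq\ee^{-\Delta(\sigma,\cN)/2}-6\,\xi\sqrt{m\bigl(1+\tfrac g\dg\bigr)}\ \ee^{-r/(2\xi)}\ ,
\end{align}
where $\Delta(\sigma,\cN):=D(\rho\|\sigma)-D(\cN(\rho)\|\cN(\sigma))$.
\end{theorem}

\begin{proof}
Let $L'$ be the right-hand side of~\eqref{eq_Lbound} and let $\kappa:=\sqrt{mL'}$. The claimed error is $3\kappa$, so we may assume $\kappa<1$. Let $K_1,\dots,K_m$ be the Kraus operators, $\bar C:=\mathbb C^m$, and $K:=\sum_iK_i\otimes\bra i$. Define
\begin{align}
\tilde K:=\begin{pmatrix}\sqrt{1-\kappa^2}\,K\\ \kappa\,m^{-1/2}\,\id\end{pmatrix}:C\bar C\to C'\oplus C\bar C\ ,\qquad\tilde\cN(X):=\tilde K(X\otimes\id_{\bar C})\tilde K^\dagger\ .
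\end{align}
Then $T:=(\tilde K^\dagger\tilde K)^{1/2}$ satisfies $\tr_{\bar C}T^2=\id$, so $\tilde\cN$ is a channel. Since $\norm K^2\leq m$, we also have $\norm T\norm{T^{-1}}\leq m/\kappa$.

Pinching the output of $\tilde\cN$ onto the two summands gives $(1-\kappa^2)\cN(X)\oplus\kappa^2X\otimes\id/m$. Data processing therefore implies $\Delta(\sigma,\tilde\cN)\leq(1-\kappa^2)\Delta(\sigma,\cN)\leq\Delta(\sigma,\cN)$.

Up to an isometry, $\tilde\cN(X)=T(X\otimes\id)T$. The operator $W$ has the same expectation in $T(\rho\otimes\id)T$ as in $\rho$. Lemma~\ref{lem_local} with $\mu=\id$ thus gives
\begin{align}
\Delta(\sigma_*,\tilde\cN)-\Delta(\sigma,\tilde\cN)=\tr\,T(\rho\otimes\id)T\,(\log\tau_*-\log\tau+W)\leq\frac{\pi mL'}\kappa=\pi\kappa\ .
\end{align}
By~\cite[Remarks~2.2 and~2.4]{JRSWW18}, there is a channel $\tilde\cR$, depending only on $\sigma_*$ and $\tilde\cN$ and acting trivially on $O$, such that for all $\rho$
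\begin{align}
F\bigl(\rho,(\tilde\cR\circ\tilde\cN)(\rho)\bigr)\geq\ee^{-\Delta(\sigma_*,\tilde\cN)/2}\geq\ee^{-\Delta(\sigma,\cN)/2}-\pi\kappa/2\ .
\end{align}
Let $\cR_\cN$ be its restriction to inputs on $C'S$. The Stinespring isometries of $\cN$ and $\tilde\cN$ built from $K$ and $\tilde K$ differ in norm by $(2-2\sqrt{1-\kappa^2})^{1/2}\leq\sqrt2\,\kappa$. By Uhlmann's theorem, replacing $\tilde\cN$ by $\cN$ changes the fidelity by at most this amount. Since $\pi/2+\sqrt2<3$, the assertion follows.
\end{proof}

\section{Conclusion}

For Gibbs states of bounded interactions of bounded degree, universal recovery from erasure can be made local at every positive temperature. The price is an additive error that decays exponentially once the width of the shell exceeds a multiple of the size of the boundary. The result is a quantum version of the heat-bath identity~\eqref{eq_classical} as a one-sided bound, valid for all states.

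We leave three questions open. The first is whether~\eqref{eq_main} holds for all $\rho$ with a prefactor polynomial in the size of $C$; by Remark~\ref{rmk_example}, a proof would have to use more than the smallness of $L$. The second is whether the Kraus rank in Theorem~\ref{thm_channel} can be replaced by a boundary term. The third is whether the original map~\eqref{eq_JRSWW} is itself quasi-local at low temperature.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem_lattice}}\label{app_lattice}

Both arguments are standard; compare~\cite{CR25,Yang26} for the first and~\cite{LR72,NSY19} for the second. Put $v:=2\beta\dg$, so that $\xi=2+2v$ and $va\leq\frac12$. The value of $J$ is clear.

\paragraph{Imaginary time.} Let $\Ham_0:=\Ham_C+\Ham_S$, and let $V$ be $\beta$ times the sum of the boundary terms. A commutator built from $k$ terms fails to commute with at most $k\dg$ terms. The $n$-fold commutator of $\beta\Ham_0$ with a single term therefore has norm at most $n!\,v^n$. For $0\leq u\leq a$ this gives
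\begin{align}
\norm{\sigma_0^uV\sigma_0^{-u}}\leq\frac{\beta g}{1-vu}\leq2\beta g\ .
\end{align}
The function $N(u):=\sigma_*^u\sigma_0^{-u}$ satisfies $N'=-N\,\sigma_0^uV\sigma_0^{-u}$ and $(N^{-1})'=\sigma_0^uV\sigma_0^{-u}N^{-1}$. By Gr\"onwall's inequality, $N(a)$ and $N(a)^{-1}$ have norm at most $\ee^{2a\beta g}\leq\ee^{g/(2\dg)}$.

\paragraph{Real time.} We treat $s\geq0$; negative $s$ is analogous. Write $x(u):=\sigma_*^{\ci u}x\,\sigma_*^{-\ci u}$. Duhamel's formula gives
\begin{align}\label{eq_duhamel}
\eta(s)\leq\beta\sum_l\int_0^s\di u\,\sup_U\norm{[U(u),\ham_l]}\ ,
\end{align}
where $l$ runs over the terms that meet $O$. Fix $l$. For $X\subseteq CS$, let $c_X(u)$ be the supremum of $\norm{[x(u),\ham_l]}$ over contractions $x$ on $X$. Let $\partial X$ be the set of terms of $\Ham_{CS}$ that meet both $X$ and its complement.

The operators $\tilde x(u):=(\ee^{\ci u\beta\Ham_X}x\,\ee^{-\ci u\beta\Ham_X})(u)$ give the same supremum, and they satisfy $\tilde x'=-\ci\beta\sum_{j\in\partial X}[\ham_j(u),\tilde x]$. By the Jacobi identity, $[\tilde x,\ham_l]$ evolves by a norm-preserving flow plus a source of norm at most $2\beta\sum_{j\in\partial X}\norm{[\ham_j(u),\ham_l]}$. Hence
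\begin{align}
c_X(u)\leq c_X(0)+2\beta\sum_{j\in\partial X}\int_0^u\di u'\,c_{\mathrm{supp}\,\ham_j}(u')\ .
\end{align}
Here $c_X(0)\leq2$, and $c_X(0)=0$ unless $\ham_l$ meets $X$. We iterate this inequality, starting from $X=C$, and insert the result in~\eqref{eq_duhamel}. Each chain of $n$ terms from a boundary term to $O$ contributes at most $(2\beta s)^n/n!$. There are at most $g\,\dg^{n-1}$ such chains, and none for $n<r$. As $r\geq2$,
\begin{align}
\eta(s)\leq\frac g\dg\sum_{n\geq r}\frac{(v|s|)^n}{n!}\leq\frac g{2\dg}\,(\ee vs)^2\,\ee^{\ee v|s|-r}\ .
\end{align}
We use this bound for $|s|\leq s_0:=r/(2\ee v)$. For $|s|\geq s_0$ we use $\eta(s)\leq2\leq2(\ee vs)^2\ee^{\pi(|s|-s_0)}$ and $\pi s_0\geq r/\xi$. In both cases
\begin{align}
\eta(s)\leq2\bigl(1+\tfrac g\dg\bigr)(\ee vs)^2\,\ee^{\pi|s|-r/\xi}\ .
\end{align}
Finally,
\begin{align}
\int_\R\di s\,\frac{s^2\ee^{\pi|s|}}{\sinh^2\pi s}=\frac{16}{\pi^3}\sum_{k\geq1}\frac k{(2k-1)^3}<1
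\end{align}
and $2\ee^2v^2\leq4\xi^2$. This proves~\eqref{eq_Lbound}. \qed

\section{The example of Remark~\ref{rmk_example}}\label{app_example}

Let $n\geq4$, $S=\mathbb C^n$, $C=O=\mathbb C^{2n}$ and $J=8\log n$. Let $p_1,\dots,p_{2n}$ be the projectors onto the standard and the Fourier basis vectors of $S$. For $x\neq y$ they satisfy $\norm{[p_x,p_y]}\leq n^{-1/2}$ and $\norm{p_x+p_y}\leq\frac32$. Define
\begin{align}
\log\sigma_*:=J\sum_y\proj y_C\otimes p_y\ ,\qquad W:=J\sum_xp_x\otimes\proj x_O\ ,\qquad\sigma:=\ee^{\log\sigma_*+W}\ .
\end{align}
Then~\eqref{eq_M} holds with $\sigma_0=\id$ and $M=\ee^{aJ}$. From $\norm{[W,\log\sigma_*]}\leq J^2n^{-1/2}$ and Duhamel's formula we get $\eta(s)\leq J^2s^2n^{-1/2}$. Hence $L\leq J^2\ee^{-J/16}$.

The operator $\sigma$ has the eigenvalue $n^{16}$ on the $2n$ one-dimensional projectors $\proj x\otimes p_x\otimes\proj x$. Its other eigenvalues, fewer than $4n^3$ in number, are at most $n^{12}$. So $\hat\sigma=\sigma/\tr\,\sigma$ is within trace distance $2/n^2$ of the uniform mixture of these projectors, for which $I(C:O|S)=\log2$. By Fannes' inequality, $I(C:O|S)_{\hat\sigma}\to\log2$ as $n\to\infty$, whereas $\Delta_C(\hat\sigma)=0$. Any error term for which~\eqref{eq_main} holds must therefore stay bounded away from zero, although $L$ is exponentially small in $J$.

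\begin{thebibliography}{99}

\bibitem{BCV25} T.~Bergamaschi, C.-F.~Chen, and U.~Vazirani. A structural theory of quantum metastability: Markov properties and area laws. arXiv:2510.08538, 2025.

\bibitem{BFT17} M.~Berta, O.~Fawzi, and M.~Tomamichel. On variational expressions for quantum relative entropies. \emph{Lett. Math. Phys.} 107:2239, 2017.

\bibitem{BP12} W.~Brown and D.~Poulin. Quantum Markov networks and commuting Hamiltonians. arXiv:1206.0755, 2012.

\bibitem{CR25} C.-F.~Chen and C.~Rouz\'e. Quantum Gibbs states are locally Markovian. arXiv:2504.02208, 2025.

\bibitem{FR15} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \emph{Commun. Math. Phys.} 340:575, 2015.

\bibitem{HIY26} H.~Hakoshima, A.~Iwaki, and N.~Yoshioka. Polylog-depth quantum thermal simulation via local recovery channels. arXiv:2609.39674, 2026.

\bibitem{Hir52} I.~I.~Hirschman. A convexity theorem for certain groups of transformations. \emph{J. Analyse Math.} 2:209, 1952.

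\bibitem{JRSWW18} M.~Junge, R.~Renner, D.~Sutter, M.~M.~Wilde, and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. \emph{Ann. Henri Poincar\'e} 19:2955, 2018. arXiv:1509.07127.

\bibitem{KB19} K.~Kato and F.~G.~S.~L.~Brand\~ao. Quantum approximate Markov chains are thermal. \emph{Commun. Math. Phys.} 370:117, 2019.

\bibitem{Kim26} L.~Kim. Rapid mixing of quantum spin chains at any finite temperature. arXiv:2610.01190, 2026.

\bibitem{Kuw24} T.~Kuwahara. Clustering of conditional mutual information and quantum Markov structure at arbitrary temperatures. arXiv:2407.05835, 2024.

\bibitem{LR72} E.~H.~Lieb and D.~W.~Robinson. The finite group velocity of quantum spin systems. \emph{Commun. Math. Phys.} 28:251, 1972.

\bibitem{NSY19} B.~Nachtergaele, R.~Sims, and A.~Young. Quasi-locality bounds for quantum lattice systems.~I.\ \emph{J. Math. Phys.} 60:061101, 2019.

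\bibitem{Pet86} D.~Petz. Sufficient subalgebras and the relative entropy of states of a von Neumann algebra. \emph{Commun. Math. Phys.} 105:123, 1986.

\bibitem{SBT17} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. \emph{Commun. Math. Phys.} 352:37, 2017.

\bibitem{Wil15} M.~M.~Wilde. Recoverability in quantum information theory. \emph{Proc. R. Soc. A} 471:20150338, 2015.

\bibitem{Yang26} T.~H.~Yang. Improved estimate of local Markovianity for quantum Gibbs states. arXiv:2609.38007, 2026.

\bibitem{Yang26b} T.-H.~Yang. Quantum data processing equality. arXiv:2609.33815, 2026.

\end{thebibliography}

\end{document}
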